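# Sharp Variance Inequalities for Models with Normal Priors and Log-Concave Likelihood Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a multivariate normal prior and a log-concave likelihood function, the posterior variance-covariance matrix is bounded from above by that of the prior. The best possible lower bound for the standardized trace of their difference is established, in terms of the information gain that is not explained by the shift of the mean. The bound does not depend on the dimension, and equality holds exactly for log-affine likelihood functions, possibly truncated to a half-space. For convex constraints a finer inequality is established: given the prior probability of the constraint and the size of the mean shift, slabs maximize the total posterior variance. The minimum entropy theorem of Melbourne, Nayar and Roberto is a limiting case of the first result. The S-inequality of Latała and Oleszkiewicz is the symmetric case of the second. An application to two-block Gibbs samplers is given.

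**Keywords:** posterior variance; log-concavity; relative entropy; Brascamp–Lieb inequality; S-inequality

## Introduction

This paper asks by how much a log-concave likelihood function must reduce the variance of a multivariate normal prior. Theorem 1 of Nygren [1] states that the prior variance-covariance matrix minus the posterior one is positive semidefinite. The same statement follows from the Brascamp–Lieb inequality [2]. It has been strengthened to a comparison in the convex order by Hargé [3] and to a contraction theorem by Caffarelli [4]. The case of equality is treated in [5, 6], and stability estimates in Wasserstein distance are given in [6, 7].

The exact lower bounds for the total reduction that we know of concern likelihood functions that are indicators of convex sets. For sets symmetric about the prior mean, the S-inequality of Latała and Oleszkiewicz [8] identifies symmetric slabs as extremal; see [9] for its use in this form. Without symmetry, Ehrhard's inequality [10] gives a sharp bound for the second moment about the prior mean (see [11]). That bound is not sharp for the variance, and it gives no reduction for sets of prior probability at most one half.

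Our first theorem has the same hypotheses as Theorem 1 of [1]. It bounds the total variance reduction from below by an explicit increasing function of one relative entropy, and the bound is attained for every value of that entropy and in every dimension. To our knowledge it is new even in one dimension. The closest earlier result there is that of Melbourne, Nayar and Roberto [12], who showed that the exponential law has the least entropy among log-concave laws of given variance. Their theorem is the limit of ours for a diffuse prior.

Our second theorem determines the largest total posterior variance under a convex constraint with given prior probability and given mean shift. It extends the differential form of the S-inequality to all convex sets.

Both proofs take a minimizer of the deficit and perturb it by a weak normal observation of one coordinate. This perturbation is an infinitesimal step of Eldan's stochastic localization [13]. Steering the localization so as to hold a quantity fixed and reach dimension one is an idea used in [14]. We also draw on maximum principles for the heat flow, as in Borell [15], and on second variations at an extremal set, as in [16]. Counting sign changes of a difference of densities is a classical technique [17] that is also used in [1].

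The next section states the theorems and their corollaries. We then apply the first theorem to the transition kernel of a two-block Gibbs sampler and close with a discussion. The two theorems are proved in the appendices.

## Main Theorems

Throughout, $\beta\in\mathbf R^n$ has prior $N(\beta_0,\Sigma)$ with $\Sigma$ positive definite. The likelihood function $f:\mathbf R^n\to[0,\infty)$ is log-concave and is positive on a set of positive measure. We write $\pi_f$ for the posterior, $\bar\beta$ for its mean and $V$ for its variance-covariance matrix. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### Variance Inequalities for Log-Concave Likelihood Functions

**Definition 1** *The total variance reduction $\Delta$, the mean shift $\delta\ge 0$ and the excess information $D$ are given by*

$$\Delta=\operatorname{Tr}\big[\Sigma^{-1}(\Sigma-V)\big],\qquad \delta^2=(\bar\beta-\beta_0)^T\Sigma^{-1}(\bar\beta-\beta_0),$$

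$$D=\mathrm{KL}\big(\pi_f\,\|\,N(\bar\beta,\Sigma)\big)=\mathrm{KL}\big(\pi_f\,\|\,N(\beta_0,\Sigma)\big)-\tfrac12\delta^2 .$$

The term $\delta^2/2$ has to be removed, because a log-affine likelihood function can carry any amount of information while only translating the prior.

**Definition 2** *For $a\in\mathbf R$ let*

$$\lambda(a)=\frac{\varphi(a)}{\Phi(a)},\qquad \psi(a)=\lambda(a)\big(a+\lambda(a)\big),\qquad \sigma(a)=-\log\Phi(a)-\tfrac12\lambda(a)^2 .$$

*The function $g:[0,\infty)\to[0,1)$ is defined by $g(0)=0$ and $g(\sigma(a))=\psi(a)$.*

Thus $\psi(a)$ and $\sigma(a)$ are the values of $\Delta$ and $D$ when a standard normal prior is truncated to $(-\infty,a]$. Claim 1 in Appendix A shows that $g$ is well defined, continuous, strictly increasing and strictly concave, with

$$g(D)\sim 2D\log(1/D)\quad(D\to0),\qquad 1-g(D)\sim 2\pi e^{-2-2D}\quad(D\to\infty).\tag{1}$$

**Theorem 1** *For every multivariate normal prior and every log-concave likelihood function, the positive semidefinite matrix $\Sigma-V$ satisfies*

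$$\operatorname{Tr}\big[\Sigma^{-1}(\Sigma-V)\big]\ \ge\ g(D).\tag{2}$$

*Equality holds if and only if $f(\beta)=e^{c+\theta^T\beta}\mathbf 1_H(\beta)$ almost everywhere, where $c\in\mathbf R$, $\theta\in\mathbf R^n$ and $H$ is a half-space or all of $\mathbf R^n$.*

*Proof* See Appendix A. □

The equality cases realize every value of $D$. Hence $g$ cannot be increased at any point, in any dimension.

Theorem 1 is also a stability estimate. By (1), $D\le(1+o(1))\Delta/(2\log(1/\Delta))$ as $\Delta\to0$, uniformly in $n$. For comparison, take $\Sigma=I$. The convex order of [3] bounds the squared Wasserstein distance $W_2^2(\pi_f,N(\bar\beta,I))$ by $\Delta$. Theorem 1 and Talagrand's inequality $W_2^2\le 2D$ (see [18]) improve this to $(1+o(1))\Delta/\log(1/\Delta)$.

The theorem applies to any set of linear functions of $\beta$, and it can incorporate a lower bound for the data precision. This sharpens Theorem 1 and Corollary 1 of [1] in each direction separately.

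**Corollary 1** *Let $P^D_{LB}$ be a positive semidefinite matrix, possibly zero, such that $\log f(\beta)+\frac12\beta^TP^D_{LB}\beta$ is concave. Put $\Sigma_*=(\Sigma^{-1}+P^D_{LB})^{-1}$. Let $A$ have full row rank, and let $D_A$ be the relative entropy of the posterior law of $A\beta$ with respect to $N(A\bar\beta,A\Sigma_*A^T)$. Then*

$$\operatorname{Tr}\big[(A\Sigma_*A^T)^{-1}A(\Sigma_*-V)A^T\big]\ge g(D_A).$$

*In particular, $x^TVx\le\big(1-g(D_{x^T})\big)\,x^T\Sigma_*x$ for every $x\neq0$.*

*Proof* The posterior density is a log-concave multiple of a normal density with variance-covariance matrix $\Sigma_*$. By Prékopa's theorem that marginals of log-concave functions are log-concave [19], the posterior density of $A\beta$ is a log-concave multiple of a normal density with variance-covariance matrix $A\Sigma_*A^T$. Apply Theorem 1 to $A\beta$. □

### Variance Inequalities for Convex Constraints

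Suppose now that the data only reveal that $\beta$ lies in a convex set $K$, so that $f=\mathbf 1_K$. A *slab* is a set $\{\beta:\theta^T\beta\in J\}$, where $\theta\ne0$ and $J$ is a possibly unbounded interval.

**Theorem 2** *Let $K$ be a convex set of prior probability $p>0$ and mean shift $\delta$. There is a slab $S$ with the same $p$ and $\delta$. The value $\Delta(S)$ depends only on $p$ and $\delta$, and*

$$\Delta(K)\ge\Delta(S).$$

*Equality holds if and only if $K$ is a slab up to a null set. In particular, if $\delta=0$ and $p=2\Phi(w)-1<1$, then $\Delta(K)\ge 2w\varphi(w)/p$.*

*Proof* See Appendix B. □

When only $p$ is known, half-spaces are extremal.

**Corollary 2** *A convex constraint of prior probability $p\in(0,1)$ satisfies $\Delta\ge\psi(\Phi^{-1}(p))$, with equality for half-spaces.*

*Proof* Let $a=\Phi^{-1}(p)$. Half-spaces have the largest mean shift among sets of probability $p$, so $\delta\le\lambda(a)$. Hence $D=-\log p-\delta^2/2\ge\sigma(a)$, and Theorem 1 applies. □

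**Example 1** *Let $\Sigma=I$. Every convex constraint of prior probability at most $1/2$ gives $\operatorname{Tr}V\le n-2/\pi$. The same bound holds for every log-concave likelihood function with $D\ge\log 2-1/\pi$. A half-space with the prior mean on its boundary attains it.*

### Entropy and Dilation Inequalities

The following remarks show how the two known results named in the introduction are contained in the theorems.

**Remark 1** Let $Z$ have a log-concave density $\rho$ on $\mathbf R$ and differential entropy $H(Z)$. Apply Theorem 1 with $f=\rho$ and prior $N(0,t)$, and let $t\to\infty$. Then $V\to\operatorname{Var}Z$ and $D=\frac12\log(2\pi t)-H(Z)+o(1)$. The inequality $V/t\le1-g(D)$ and (1) give $\operatorname{Var}Z\le e^{2H(Z)-2}$, which is the theorem of [12].

**Remark 2** Let $\gamma$ be the standard normal law and let $K=-K$ be convex with $0<\gamma(K)<1$. Define $w(t)$ by $\gamma(tK)=2\Phi(w(t))-1$. Since $t\frac{d}{dt}\gamma(tK)=\int_{tK}(n-|x|^2)\,d\gamma$, Theorem 2 gives $tw'(t)\ge w(t)$. Hence $w(t)\ge tw(1)$ for $t\ge1$, which is the S-inequality [8].

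## Bounds for the Precision Matrix Associated with the Transition Kernel

Consider the hierarchical model of [1], in which $\mu$ has a normal prior with precision $P_0$, $\beta\mid\mu\sim N(X\mu,P^{-1})$, and the likelihood function is log-concave in $\beta$. Suppose that $A=X^TP$ has full row rank, and put

$$\tilde P_0=P_0+X^TPX,\qquad \tilde P=P+A^T\tilde P_0^{-1}A+P^D_{LB}.$$

One sweep of the two-block Gibbs sampler draws $\beta$ and then $\mu$. Given the previous state, the joint density of the new pair is a log-affine multiple of

$$f(\beta)\exp\big(-\tfrac12\beta^T(\tilde P-P^D_{LB})\beta+\mu^TA\beta-\tfrac12\mu^T\tilde P_0\mu\big).$$

Let $P^K$ be the negative Hessian of the logarithm of the marginal density of $\mu$. Differentiation gives $P^K=\tilde P_0-A\operatorname{Var}(\beta\mid\mu)A^T$. In [1] this matrix is bounded from below by $P^K_{LB}=\tilde P_0-A\tilde P^{-1}A^T$. Corollary 1 quantifies the gap:

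$$\operatorname{Tr}\big[(A\tilde P^{-1}A^T)^{-1}(P^K-P^K_{LB})\big]\ge g(D_A).$$

Here $D_A$ is computed from the conditional law of $\beta$ given $\mu$ within the sweep, with $\Sigma_*=\tilde P^{-1}$.

## Concluding Discussion

We have determined the least total variance reduction compatible with a given excess information, together with all the likelihood functions that attain it. We have done the same for convex constraints with given probability and mean shift.

The right side of (2) is always less than one. This is unavoidable for a bound in terms of $D$, since all the information may concern a single coordinate. When the prior and the likelihood function factor over blocks, the bounds for the blocks add. It is natural to ask whether $D\le\sum_i g^{-1}(b_i)$ always holds, where the $b_i$ are the eigenvalues of $I-\Sigma^{-1}V$. We do not prove this stronger statement.

## Appendix A: Variance Inequalities for Log-Concave Likelihood Functions

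Let $\gamma$ be the standard normal law, and let $\mathcal C_n$ be the set of probability measures $\nu=h\gamma$ on $\mathbf R^n$ with mean zero and $h$ log-concave. For $Z\sim\nu$ put

$$B=I-\operatorname{Var}(Z),\qquad \Delta=\operatorname{Tr}B,\qquad D=\mathbb E\log h(Z),\qquad s=\mathbb E[Z\log h(Z)],$$

and define the deficit $\mathcal E(\nu)=\Delta-g(D)$. The posterior law of $\Sigma^{-1/2}(\beta-\bar\beta)$ belongs to $\mathcal C_n$, and its $\Delta$ and $D$ are those of Definition 1. We must therefore show that $\mathcal E\ge0$ on $\mathcal C_n$. We begin with two standard facts.

**Fact 1** *Every $\nu\in\mathcal C_n$ satisfies $\operatorname{Var}\chi(Z)\le\mathbb E|\nabla\chi(Z)|^2$ for Lipschitz $\chi$, so that $B\succeq0$. If $B$ vanishes on a subspace $U$, then $\nu$ is the product of the standard normal law on $U$ and a measure of the same class on $U^\perp$.*

*Proof* By Caffarelli's theorem [4], $\nu$ is the image of $\gamma$ under a Lipschitz gradient map $T$ with $0\preceq\nabla T\preceq I$. The Gaussian Poincaré inequality gives the first assertion. For a unit vector $u\in U$ it gives $1=\operatorname{Var}_\gamma\langle T,u\rangle\le\int|\nabla T\,u|^2d\gamma\le1$. Hence $\nabla T\,u=u$ almost everywhere. Since $\nabla T$ is symmetric and $T$ has mean zero, $T$ is the product of the identity on $U$ and a map of $U^\perp$. □

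**Fact 2** *For $0<c<1$, every sequence in $\mathcal C_n$ with $\operatorname{Var}(Z)\succeq cI$ has a subsequence that converges to a member of $\mathcal C_n$, with convergence of $\Delta$ and $D$.*

*Proof* Centered log-concave densities with variance-covariance matrix between $cI$ and $I$ have a common bound $c_1e^{-c_2|x|}$ with $c_2>0$ [20]. A subsequence therefore converges weakly to a law with a density. Log-concave densities that converge weakly to a density converge almost everywhere [21]. Log-concavity of $h$ passes to the pointwise lower limit. Moments and entropies converge by dominated convergence. □

### The Truncated Normal Family

**Claim 1** *The functions $\sigma:\mathbf R\to(0,\infty)$ and $\psi:\mathbf R\to(0,1)$ are bijections with negative derivatives, and (1) holds. Moreover, for $D=\sigma(a)$ and $G=g(D)$,*

$$\kappa:=G(1-G)-\tfrac12g'(D)G^2=-\tfrac12g''(D)\lambda(a)^2(1-G)^2>0.\tag{3}$$

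*Proof* Let $Y$ have density proportional to $e^{ay-y^2/2}$ on $(0,\infty)$. Its mean is $d=a+\lambda$. As this is an exponential family in $a$, its variance is $v=d'$ and its third central moment is $v'$. From $\lambda'=-\psi$ and $\psi=\lambda d$ we get

$$v=1-\psi,\qquad \sigma'=-\lambda v,\qquad \psi'=-\lambda(d^2-v).$$

For $y>0$ we have $\mathbb E[Y-y\mid Y>y]=d(a-y)<d(a)$. Hence

$$\mathbb EY^2=2\int_0^\infty\mathbb E(Y-y)_+\,dy<2d^2 .$$

So $v<d^2$, and both $\sigma'$ and $\psi'$ are negative.

The usual expansions of Mills' ratio give $\psi\sim a\varphi(a)$ and $\sigma\sim\varphi(a)/a$ as $a\to\infty$. They give $v\sim a^{-2}$ and $\sigma=\log|a|+\frac12\log(2\pi)-1+o(1)$ as $a\to-\infty$. This identifies the ranges and proves (1).

Next, $g'(\sigma(a))=d^2/v-1$. Differentiating once more and using $v'=\lambda vg'$, we find

$$-\tfrac12g''\lambda^2v^2=\tfrac12\lambda v\Big(2d-\frac{d^2v'}{v^2}\Big)=\psi v-\tfrac12g'\psi^2 .$$

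This is the identity in (3), and positivity is equivalent to $v'<2v^2/d$.

The number $2v^2/d$ is the third central moment of the gamma law with mean $d$ and variance $v$, whose shape parameter is $k=d^2/v>1$. The logarithm of the ratio of the density of $Y$ to this gamma density has the form $c_0+c_1y-y^2/2-(k-1)\log y$. Its third derivative never vanishes, so it has at most three zeros, and it is negative for large $y$. The difference of the two densities is orthogonal to all quadratic polynomials, so it changes sign at exactly three points $y_1,y_2,y_3$. Its integral against $(y-y_1)(y-y_2)(y-y_3)$ is then negative. Thus $Y$ has the smaller third moment, which gives $v'<2v^2/d$. □

Let $\nu_a\in\mathcal C_1$ be the standard normal law truncated to $(-\infty,a]$ and then centered. Its density with respect to $\gamma$ is

$$h_a(x)=e^{\lambda(a)x+\sigma(a)}\mathbf 1_{\{x\le d\}},\qquad d=a+\lambda(a).$$

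**Claim 2** *Let $\nu\in\mathcal C_1$ have $D=\sigma(a)>0$. Then $|s|\le\lambda(a)\operatorname{Var}(Z)$, with equality only if $\nu$ is $\nu_a$ or its reflection.*

*Proof* By reflection it suffices to bound $s$ from above. For $\nu=\nu_a$ there is equality, so suppose $\nu\ne\nu_a$. Let $q(x)=e^{\lambda x+D}$ and $W=\log(q/h)$. The function $W$ is convex, with values in $(-\infty,\infty]$, and $\mathbb EW(Z)=0$.

We first show that $W\ge0$ on $(d,\infty)$. Otherwise the interval $\{W<0\}$ contains a point larger than $d$. There is then an $x_0\in[-\infty,d]$ such that $h\le h_a$ to the left of $x_0$ and $h\ge h_a$ to the right of it. Since $\nu$ and $\nu_a$ have the same mass and the same mean, this forces $\nu=\nu_a$.

Put $k=q-h-hW=q(1-e^{-W}-We^{-W})$, where $hW=0$ if $h=0$. Then $k\ge0$, with equality only where $h=q$. We have

$$hW=h_a-h-k\quad\text{on }(-\infty,d),\qquad hW=h_a-h+(1+W)h\quad\text{on }(d,\infty).$$

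As $\int(x-d)(h_a-h)\,d\gamma=0$, it follows that

$$\lambda\operatorname{Var}(Z)-s=\mathbb E[(Z-d)W(Z)]=\int_{-\infty}^d(d-x)k\,d\gamma+\int_d^\infty(x-d)(1+W)h\,d\gamma .$$

The second integral is nonnegative. The first is positive, since $h=q$ almost everywhere on $(-\infty,d)$ would give $\nu=\nu_a$. □

### Main Arguments

Fix $\nu\in\mathcal C_n$ and a unit vector $u$, and write $x_u=\langle x,u\rangle$. For $\eta\in\mathbf R$ and $\varepsilon>-1/2$, define $\nu_{\eta,\varepsilon}$ in three steps:

1. Multiply $\nu$ by $\exp(\eta x_u-\varepsilon x_u^2/2)$ and normalize.
2. Stretch the coordinate $x_u$ by the factor $\sqrt{1+\varepsilon}$.
3. Subtract the mean.

The first step changes the precision of the normal factor to $I+\varepsilon uu^T$, and the second restores it to $I$. Hence $\nu_{\eta,\varepsilon}\in\mathcal C_n$.

The Lebesgue density $\rho$ of $\nu$ satisfies $\rho(x)\le Ce^{C|x|-|x|^2/2}$ and $|\rho\log\rho|\le C\sqrt\rho$ for some $C$. Therefore $\Delta$ and $D$ are smooth functions of $(\eta,\varepsilon)$. Let $\mathcal L$ denote $\partial_\varepsilon+\frac12\partial_\eta^2$ evaluated at $(0,0)$.

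**Claim 3** *If $D(\nu)>0$, then*

$$\mathcal L\mathcal E=-\langle Bu,u\rangle+\big(1+\tfrac12g'(D)\big)|Bu|^2-\tfrac12g''(D)\langle s,u\rangle^2 .\tag{4}$$

*If in addition $\nu$ minimizes $\mathcal E$ on $\mathcal C_n$, this expression is nonnegative for every $u$.*

*Proof* Let $\tilde{\mathbb E}$ denote expectation after the first step, let $N$ be the normalizing constant, and put $V=I-B$. Since $\nu$ is centered, for the functions $\chi$ used below we have at $(0,0)$

$$\partial_\eta\tilde{\mathbb E}\chi=\mathbb E[Z_u\chi],\qquad \partial_\eta^2\tilde{\mathbb E}\chi=\operatorname{Cov}(\chi,Z_u^2)=-2\,\partial_\varepsilon\tilde{\mathbb E}\chi .$$

In particular $\mathcal L\tilde{\mathbb E}\chi=0$.

The total variance of $\nu_{\eta,\varepsilon}$ is

$$n-\Delta=\tilde{\mathbb E}|Z|^2-|\tilde{\mathbb E}Z|^2+\varepsilon\big(\tilde{\mathbb E}Z_u^2-(\tilde{\mathbb E}Z_u)^2\big).$$

Hence $\partial_\eta\Delta=-\mathbb E[Z_u|Z|^2]$ and

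$$\mathcal L\Delta=|Vu|^2-\langle Vu,u\rangle=-\langle Bu,u\rangle+|Bu|^2 .$$

The differential entropy of $\nu_{\eta,\varepsilon}$ is

$$H=-\tilde{\mathbb E}\log\rho-\eta\tilde{\mathbb E}Z_u+\tfrac{\varepsilon}{2}\tilde{\mathbb E}Z_u^2+\log N+\tfrac12\log(1+\varepsilon).$$

The operator $\mathcal L$ sends the five terms to $0$, $-\langle Vu,u\rangle$, $\frac12\langle Vu,u\rangle$, $0$ and $\frac12$. Thus $\mathcal LH=\frac12\langle Bu,u\rangle$. Also $\partial_\eta H=-\mathbb E[Z_u\log\rho]$.

Since $D=\frac n2\log(2\pi)+\frac12(n-\Delta)-H$, we obtain $\mathcal LD=-\frac12|Bu|^2$ and $\partial_\eta D=\langle s,u\rangle$. The chain rule gives (4). At a minimizer, $\partial_\varepsilon\mathcal E=0$ and $\partial^2_\eta\mathcal E\ge0$. □

We can now settle the univariate case.

**Claim 4** *$\mathcal E\ge0$ on $\mathcal C_1$.*

*Proof* We first derive a differential inequality. Take $u=1$, write $b=B$ and $G=g(D)$, and suppose $\mathcal E=b-G<0$. Claim 2, (3) and (4) give

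$$\mathcal L\mathcal E\le-b(1-b)+\tfrac12g'(D)b^2+\kappa\frac{(1-b)^2}{(1-G)^2}.$$

By (3), the right side vanishes when $b$ is replaced by $G$. For $0\le b\le G$ we have

$$G(1-G)-b(1-b)\le G-b,\qquad b^2\le G^2,\qquad (1-b)^2-(1-G)^2\le2(G-b).$$

Since $g'>0$ and $0<\kappa\le G(1-G)$, we conclude that

$$\mathcal L\mathcal E+\frac{1+G}{1-G}\,\mathcal E\le0\qquad\text{whenever }\mathcal E<0.\tag{5}$$

Next we reduce to smooth densities. Let $Z'$ be an independent standard normal variable and let $0<r<1$. The law of $\sqrt{1-r}\,Z+\sqrt r\,Z'$ belongs to $\mathcal C_1$ by Prékopa's theorem. Its density $h$ with respect to $\gamma$ is smooth and positive, with $0\le-(\log h)''\le1/r$, and its variance reduction is $(1-r)\Delta$. Relative entropy is lower semicontinuous as $r\to0$, and $g$ is increasing and continuous. It therefore suffices to treat measures with $0\le-(\log h)''\le\Lambda<\infty$.

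Suppose that such a $\nu$ has $\mathcal E(\nu)<0$. For $y\in\mathbf R$ and $t\ge0$ put $F(y,t)=\mathcal E(\nu_{y,t})$. Since $\nu\ne\gamma$, no $\nu_{y,t}$ equals $\gamma$, so $F$ is smooth.

Write $\nu_{y,t}=e^{-W}\gamma$. Then $0\le W''\le\Lambda/(1+t)$, and $\int W'd\nu_{y,t}=0$ because the measure is centered. The Gaussian logarithmic Sobolev inequality [18] and Fact 1 give

$$D(\nu_{y,t})\le\tfrac12\int (W')^2d\nu_{y,t}\le\frac{\Lambda^2}{2(1+t)^2}.$$

By (1), there is a constant $C$ such that $G=g(D(\nu_{y,t}))$ satisfies, for all $y$ and $t$,

$$\frac{2G}{1-G}\le C(1+t)^{-3/2}.\tag{6}$$

In particular $F(y,t)\ge-C(1+t)^{-3/2}$.

Let $m(y,t)$ be the mean of the probability measure proportional to $e^{yx-tx^2/2}\nu(dx)$. It is smooth, and $0\le\partial_ym\le1$. Applying the three steps with parameters $(\eta,\varepsilon)$ to $\nu_{y,t}$ produces $\nu_{y',t'}$, where

$$y'=y+\eta\sqrt{1+t}+\varepsilon(1+t)m(y,t),\qquad t'=t+\varepsilon(1+t).$$

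Hence (5), applied at $\nu_{y,t}$, and (6) show that on the set $\{F<0\}$

$$(1+t)\big(\partial_t+m\partial_y+\tfrac12\partial_y^2\big)F+\big(1+C(1+t)^{-3/2}\big)F\le0 .$$

Let $Y_t$ be the diffusion with $Y_0=0$, drift $m(Y_t,t)$ and unit diffusion coefficient. Let $\tau$ be the first time at which $F(Y_t,t)=0$, and put

$$\omega(t)=(1+t)\exp\Big(C\int_0^t(1+r)^{-5/2}dr\Big)\le e^C(1+t).$$

By Itô's formula, $\omega(t)F(Y_t,t)$ stopped at $\tau$ is a local supermartingale. It is bounded on bounded time intervals because $|F|\le1$, so it is a supermartingale. Therefore

$$F(0,0)\ge\mathbb E\big[\omega(t\wedge\tau)F(Y_{t\wedge\tau},t\wedge\tau)\big]\ge-Ce^C(1+t)^{-1/2}.$$

Letting $t\to\infty$ contradicts $F(0,0)<0$. □

The last claim shows that extremal measures are univariate.

**Claim 5** *If $\nu$ minimizes $\mathcal E$ on $\mathcal C_n$ and $D(\nu)>0$, then after a rotation $\nu$ is the product of a member of $\mathcal C_1$ and a standard normal law. The univariate factor has the same $\Delta$ and $D$ as $\nu$.*

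*Proof* Since $\mathcal E(\nu)\le\mathcal E(\gamma)=0$, we have $\operatorname{Tr}B\le G=g(D)$. Hence $0\preceq B\preceq GI$ and $|Bu|^2\le G\langle Bu,u\rangle$. For a unit vector $u$ orthogonal to $s$, Claim 3 and (3) give

$$0\le\mathcal L\mathcal E\le-\big(1-G-\tfrac12g'(D)G\big)\langle Bu,u\rangle=-\frac{\kappa}{G}\langle Bu,u\rangle .$$

Thus $B$ vanishes on a subspace of dimension $n-1$, and Fact 1 applies. □

*Proof of Theorem 1* Suppose that $\inf_{\mathcal C_n}\mathcal E=-2c<0$. Since $g<1$, a minimizing sequence eventually has $\Delta\le1-c$, and hence $\operatorname{Var}(Z)\succeq cI$. By Fact 2 the infimum is attained. The minimizer has $D>0$, and its univariate factor from Claim 5 contradicts Claim 4. This proves (2).

Suppose next that $\mathcal E(\nu)=0$. If $D=0$, then $\nu=\gamma$ and $f$ is log-affine. If $D=\sigma(a)>0$, then $\nu$ is a minimizer, and by Claim 5 we may assume $n=1$. With $B=G$, Claim 3 and (3) give

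$$0\le-\tfrac12g''(D)\big(s^2-\lambda(a)^2(1-G)^2\big).$$

Since $g''<0$, equality holds in Claim 2. So $\nu$ is $\nu_a$ or its reflection, and $f$ has the stated form.

Conversely, a likelihood function of that form gives a posterior that is a normal law with variance-covariance matrix $\Sigma$, truncated to $H$. Its pair $(D,\Delta)$ is $(0,0)$ or $(\sigma(a),\psi(a))$ for some $a$. □

## Appendix B: Variance Inequalities for Convex Constraints

After an affine change of variables the prior is $\gamma$. For a convex set $K$ put

$$p=\gamma(K),\qquad y=\int_Kx\,d\gamma,\qquad J=\int_K(I-xx^T)\,d\gamma,\qquad a=\Phi^{-1}(p).$$

Then $\delta=|y|/p$ and $I-V=J/p+yy^T/p^2$. So we must show that slabs minimize $\operatorname{Tr}J$ for given $p$ and $|y|$.

**Fact 3** *Let $0<p<1$.*

1. *$|y|\le\varphi(a)$, with equality only for half-spaces.*
2. *If $K=[\alpha_1,\alpha_2]\subset\mathbf R$, then $\varphi(\alpha_1)+\varphi(\alpha_2)\ge\varphi(a)$.*
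3. *$J\succeq a\,yy^T/\varphi(a)$.*

*Proof* Among sets of given probability, the integral of a nonzero linear function is maximized only by its superlevel set, which gives item 1. Item 2 is the Gaussian isoperimetric inequality [18]. Ehrhard's inequality [10] implies that $x\mapsto\Phi^{-1}(\gamma(K-x))$ is concave. The gradient and Hessian of $\gamma(K-x)$ at zero are $y$ and $-J$, and item 3 follows. □

### The Family of Slabs

For a bounded interval $[\alpha_1,\alpha_2]=[c-w,c+w]$ with $w>0$, write $\varphi_i=\varphi(\alpha_i)$. Its values of $p$, $y$ and $J$ are

$$p=\Phi(\alpha_2)-\Phi(\alpha_1),\qquad r=\varphi_1-\varphi_2,\qquad j=\alpha_2\varphi_2-\alpha_1\varphi_1 .$$

Differentiating, we find

$$dr-\alpha_2\,dp=2w\varphi_1\,d\alpha_1,\qquad dr-\alpha_1\,dp=2w\varphi_2\,d\alpha_2,\tag{7}$$

$$dj=(1+\alpha_1\alpha_2)\,dp-(\alpha_1+\alpha_2)\,dr.\tag{8}$$

As an interval of fixed probability slides to the right, $r$ increases strictly from $-\varphi(a)$ to $\varphi(a)$. By (7), the map $(\alpha_1,\alpha_2)\mapsto(p,r)$ is therefore a diffeomorphism onto

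$$\Omega=\{(p,r):0<p<1,\ |r|<\varphi(\Phi^{-1}(p))\}.$$

Thus $j$ is a smooth function of $(p,r)$ on $\Omega$, and it is even in $r$. It extends continuously to the closure of $\Omega$, whose boundary corresponds to half-lines, the empty set and $\mathbf R$. Together with item 1 of Fact 3, this shows that the slab $S$ of Theorem 2 exists and that $\Delta(S)$ is determined by $p$ and $\delta$.

By (7) and (8), the Hessian of $j$ is the quadratic form

$$(dp,dr)\mapsto-\frac{(dr-\alpha_2\,dp)^2}{2w\varphi_1}-\frac{(dr-\alpha_1\,dp)^2}{2w\varphi_2}.\tag{9}$$

For $c\ge0$ we will use the quantities

$$T=\tanh(cw),\qquad \theta=c-wT,\qquad M=\frac{4w\varphi_1\varphi_2}{\varphi_1+\varphi_2},\qquad \zeta=\frac{2cw}{\sinh(2cw)},$$

with $\zeta=1$ when $c=0$. Since $\varphi_1/\varphi_2=e^{2cw}$, direct substitution gives

$$T=\frac{r}{\varphi_1+\varphi_2},\qquad \theta=\frac{\alpha_1\varphi_1+\alpha_2\varphi_2}{\varphi_1+\varphi_2},\qquad M=j+\theta r,\qquad cM=\zeta r.\tag{10}$$

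**Claim 6** *If $c>0$, then $Q:=\theta+ar/\varphi(a)>0$.*

*Proof* Fix $w$, and let primes denote derivatives in $c$. Put $R=(\varphi_1+\varphi_2)/\varphi(a)$ and $\xi=r/\varphi(a)=RT$. Items 1 and 2 of Fact 3 give $1\le R\le1/T$. We have

$$a'=-\xi,\qquad R'=-RQ,\qquad \xi'=-Q\xi+\xi\,\frac{w(1-T^2)}{T},\qquad \theta'=1-w^2(1-T^2).$$

At a zero of $Q=\theta+a\xi$ we have $a\xi=wT-c$, and therefore

$$Q'=1-\xi^2-\frac{cw(1-T^2)}{T}\le(1-T^2)\Big(1-\frac{cw}{T}\Big)<0.$$

So if $Q(c_0)\le0$ for some $c_0>0$, then $Q<0$ on $(c_0,\infty)$, and $R$ is strictly increasing there. This contradicts $1\le R\le1/T$, because $T\to1$ as $c\to\infty$. □

### Main Arguments

Define the deficit $\mathcal F(K)=\operatorname{Tr}J-j(p,|y|)$, which vanishes on slabs. Suppose $(p,|y|)\in\Omega$. Write $y=re$ with $r\ge0$ and $|e|=1$, take $c,w,\theta,M,\zeta$ from the interval with parameters $(p,r)$, and put

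$$N=J+\theta r\,ee^T .$$

For a unit vector $u$, $\eta\in\mathbf R$ and $t>0$, let

$$K_{\eta,t}=\{x:\ x+(\eta+(\sqrt t-1)x_u)u\in K\}.$$

This is again a convex set. In this appendix $\mathcal L$ denotes $\partial_t-\frac12\partial_\eta^2$ evaluated at $(\eta,t)=(0,1)$.

**Claim 7** *With $\Pi$ the orthogonal projection onto $e^\perp$,*

$$\mathcal L\mathcal F(K_{\eta,t})=\langle Nu,u\rangle-\frac{\langle Nu,e\rangle^2+\zeta|\Pi Nu|^2}{M}.\tag{11}$$

*Proof* Let $\chi$ be a polynomial in the coordinates orthogonal to $u$. The function $U(\eta,t)=\int_{K_{\eta,t}}\chi\,d\gamma$ is smooth and solves $\partial_tU=\frac12\partial_\eta^2U$. Inserting the Hermite factor $x_u$ or $x_u^2-1$ into the integral gives $t^{1/2}\partial_\eta U$ or $t\,\partial_\eta^2U$ respectively. Consequently, at $(0,1)$,

$$\mathcal Lp=0,\qquad \mathcal Ly=\tfrac12\langle y,u\rangle u,\qquad \mathcal L\operatorname{Tr}J=\langle Ju,u\rangle,\qquad \partial_\eta p=\langle y,u\rangle,\qquad \partial_\eta y=-Ju .$$

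The function $j(p,|y|)$ is smooth because $j$ is smooth and even in $r$. By (8) and (10), its gradient in $y$ is $-2ce$, and its Hessian in the directions of $e^\perp$ is $-2\zeta/M$ times the identity. At $r=0$ this holds by continuity.

Put $u_1=\langle u,e\rangle$ and $z=\langle Ju,e\rangle$. The chain rule and (9) give

$$\mathcal L\mathcal F=\langle Ju,u\rangle+cru_1^2-\frac{(z+\alpha_2ru_1)^2}{4w\varphi_1}-\frac{(z+\alpha_1ru_1)^2}{4w\varphi_2}-\frac{\zeta}{M}|\Pi Ju|^2 .$$

Completing the square in $z$ and using (10), we have

$$\frac{(z+\alpha_2ru_1)^2}{4w\varphi_1}+\frac{(z+\alpha_1ru_1)^2}{4w\varphi_2}=\frac{(z+\theta ru_1)^2}{M}+wTru_1^2 .$$

Since $c-wT=\theta$, $z+\theta ru_1=\langle Nu,e\rangle$ and $\Pi Ju=\Pi Nu$, this is (11). □

*Proof of Theorem 2* By the Blaschke selection theorem on balls and a diagonal argument, the indicators of convex sets, including the empty set, form a compact subset of $L^2(\gamma)$. The functional $\mathcal F$ is continuous on this set, so it attains its minimum, and the minimum is at most zero. We show that every minimizer $K$ with $p>0$ is a slab. This proves both the inequality and the statement about equality.

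If $(p,|y|)\notin\Omega$, then $K$ is a half-space or $\mathbf R^n$ up to a null set, by item 1 of Fact 3. Suppose then that $(p,|y|)\in\Omega$.

Item 3 of Fact 3 gives $N\succeq rQ\,ee^T$. If $r>0$, Claim 6 shows that $N$ is positive semidefinite and nonzero. If $r=0$, then $N=J\succeq0$. In that case $J=0$ would give $V=I$, and hence $p=1$ by Fact 1, so again $N\ne0$. By (10),

$$\operatorname{Tr}N=M+\mathcal F(K)\le M .$$

Let $\ell\in(0,M]$ be the largest eigenvalue of $N$, with unit eigenvector $u$. At a minimizer $\partial_t\mathcal F=0$ and $\partial_\eta^2\mathcal F\ge0$. Since $\zeta\le1$, Claim 7 gives

$$0\ge\mathcal L\mathcal F=\ell-\frac{\ell^2}{M}\big(\langle u,e\rangle^2+\zeta|\Pi u|^2\big)\ge\ell\Big(1-\frac{\ell}{M}\Big)\ge0 .$$

Hence $\ell=M$, $\mathcal F(K)=0$ and $N=Muu^T$. If $r>0$, then $\zeta<1$, and equality also forces $u=\pm e$.

Whether or not $r=0$, both $J$ and $yy^T$ vanish on $u^\perp$, and so does $I-V$. By Fact 1, the posterior is the product of the standard normal law on $u^\perp$ and a law on $\mathbf Ru$. Thus $\mathbf 1_K$ agrees almost everywhere with a function of $x_u$, and the convex set $K$ is a slab up to a null set. □
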